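# Robust Routing in Growing Topologies with Idle Links

Claude

*Autonomous unpublished manuscript*

**Résumé** Nous étudions le routage dans une suite croissante de $s$ réseaux lorsqu'un lien inutilisé peut rester installé, son poids restant dû. Pour un entier $r\ge1$ et $\varepsilon>0$ fixés, nous obtenons le rapport $r+\varepsilon$ en temps $N^{O(s^{1/r})}$, où $N$ est la taille de l'instance. Sous l'hypothèse ETH, cet exposant est optimal à un facteur polylogarithmique près, même pour le rapport $r+1-\varepsilon$. Pour des coûts de transition constants, nous déterminons asymptotiquement l'écart maximal entre le problème sans liens inutilisés et sa relaxation combinatoire.

**Abstract** Robust Routing in Changing Topologies ($RRCT$) asks for a path in each of $s$ nested digraphs, so as to minimize weight, installation and uninstallation costs. We ask what happens when a link may stay installed, and paid for, while the path avoids it. This problem is strongly NP-hard for $s=2$, but it has a polynomial-time approximation scheme for every fixed $s$. More generally, for a fixed integer $r\ge1$ and a fixed $\varepsilon>0$, ratio $r+\varepsilon$ is reached in time $N^{O(s^{1/r})}$, where $N$ is the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a polylogarithmic factor, even for ratio $r+1-\varepsilon$.

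We then return to $RRCT$, with a fixed installation cost $a\ge1$ and a fixed uninstallation cost $b\ge0$ on all arcs. As $s$ grows, the worst-case gap of its combinatorial relaxation is $(1+o(1))\frac{a+b}{2a}\frac{\ln s}{\ln\ln s}$. Unless P = NP, this is also the best ratio achievable in time polynomial for each fixed $s$.

## 1 Introduction

When a network grows, better routes appear, and moving to them has a price. Berthomé, Gastal and Lisser [5] model this by a sequence of $s$ nested digraphs. One path is chosen in each of them, and an arc is charged when it enters or leaves the path. They prove that this problem, $RRCT$, is NP-hard and give an $s$-approximation. They also ask how the complexity depends on the transition costs, in particular when these are constant.

Their hardness proof relies on one rule: a link can stay installed only if the path goes through it. Their combinatorial relaxation $RRCTr$ weakens this rule by tolerating unused links that form cycles. An operator, however, could leave any link in place and keep paying for it. We therefore ask: *how well can one route in a growing network when idle links are allowed?* We call this problem $RRCT^+$. To our knowledge, it has not been studied.

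Three lines of work are close to this question. The first is multistage optimization [14], in which the successive instances need not be nested. For paths, bounding the change between stages is NP-hard with two stages [12], and approximations are known for maximizing the overlap of shortest paths [6].

The second is temporal network design. Khodaverdian, Weitz, Wu and Yosef [16] show that buying arcs for $k$ demands, each routed in its own network, is NP-hard to approximate within $k-\varepsilon$ for every fixed $k\ge2$. They ask for a nontrivial algorithm for nested digraphs with arbitrary demands.

The third is network design with few demands. Directed Steiner Network is polynomial for fixed $k$ [9,10], but it has no routing costs. Path lengths can be handled for fixed $k$ in a single undirected graph, where shortest paths can be chosen to share at most one subpath pairwise [3]. This property fails in digraphs, and also in nested networks. For directed buy-at-bulk design, the ratio known in polynomial time is about $k^{1/2+\varepsilon}$ [1,13].

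In this paper, we determine the time needed to approximate $RRCT^+$ within any fixed non-integer ratio $\rho>1$. Time $N^{O(s^{1/\lfloor\rho\rfloor})}$ is sufficient. Under the Exponential Time Hypothesis (ETH), the exponent can be improved by at most a polylogarithmic factor. The main tool is an approximation scheme for a fixed number of commodities in a digraph, with monotone subadditive arc costs that are comparable between commodities. It also covers directed buy-at-bulk design and the nested problem of [16], for every fixed number of demands.

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 gives the algorithm. Section 5 applies the same tool to $RRCT$ and $RRCTr$ with constant transition costs. Section 6 lists open questions.

## 2 Routing with Idle Links

### 2.1 Definition

An instance consists of digraphs $G_1\subseteq\dots\subseteq G_s$, with $G_t=(V_t,E_t)$ and $G_s=(V,E)$, two distinct nodes $o,d$ joined by a path in $G_1$, and functions $w,\iota,\delta:E\to\mathbb N$. We call $t$ a *period*. Paths are simple and are viewed as arc sets. Functions on arcs are extended additively, and $[k]=\{1,\dots,k\}$.

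The networks are listed in the input, so its size $N$ is at least $s$. Consecutive networks may be equal. Strict inclusions can always be obtained by adding arcs between new nodes.

A solution is a sequence $X$ of sets $X_t\subseteq E_t$ of *installed* arcs. With $X_0=\emptyset$, its cost is

$$\varphi(X)=\sum_{t=1}^s w(X_t)+\sum_{t=1}^s\big(\iota(X_t\setminus X_{t-1})+\delta(X_{t-1}\setminus X_t)\big).$$

The first sum is the *weight cost* and the second is the *transition cost*. The three problems differ only in the condition on $X_t$.

| Problem | Condition on each $X_t$ | Optimum |
|---|---|---|
| $RRCT$ | is an $o$–$d$ path | $OPT$ |
| $RRCTr$ | is an arc-disjoint union of an $o$–$d$ path and cycles | $OPT^r$ |
| $RRCT^+$ | contains an $o$–$d$ path | $OPT^+$ |

**Table 1.** The three problems

Thus $OPT^+\le OPT^r\le OPT$. The transition costs are *constant* if $\iota\equiv a$ and $\delta\equiv b$, for fixed integers $a\ge1$ and $b\ge0$.

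### 2.2 Example

Let the arc $(o,u)$ have $w=0$ and $\iota=\delta=10$, and let all other arcs have no transition cost. The network $G_1$ is the path $A=(o,u,d)$, of weight 30. The network $G_2$ adds the path $B=(o,d)$, of weight 15. The network $G_3$ adds two arcs that create the path $C=(o,u,v,d)$, of weight 0.

| $X_1$ | $X_2$ | $X_3$ | Weight | Transition | $\varphi$ |
|---|---|---|---|---|---|
| $A$ | $A$ | $A$ | 90 | 10 | 100 |
| $A$ | $A$ | $B$ | 75 | 20 | 95 |
| $A$ | $A$ | $C$ | 60 | 10 | 70 |
| $A$ | $B$ | $A$ | 75 | 30 | 105 |
| $A$ | $B$ | $B$ | 60 | 20 | 80 |
| $A$ | $B$ | $C$ | 45 | 30 | 75 |
| $A$ | $B\cup\{(o,u)\}$ | $C$ | 45 | 10 | 55 |

**Table 2.** The six path sequences, and a solution with an idle link

There is no cycle, so $OPT=OPT^r=70$. Leaving $(o,u)$ idle for one period gives $OPT^+=55$.

## 3 Problem Complexity

We use ETH in the following form [15]: 3-SAT with $n$ clauses cannot be solved in time $2^{o(n)}$.

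**Theorem 1.** *The following statements hold for any constant transition costs.*

1. *$RRCT^+$ is strongly NP-hard for $s=2$.*
2. *Assume ETH. For every integer $r\ge1$ and every $\varepsilon\in(0,1)$, there is a constant $C$ such that no algorithm approximates $RRCT^+$ within $r+1-\varepsilon$ in time $N^{O(1+s^{1/r}/\log^C s)}$.*

The reduction makes several routes compete for shared arcs, as in [16]. In nested networks, a route may also take shortcuts through older arcs. We exclude this by making each phase longer than the previous one, by a factor proportional to the number of constraints. This number must therefore be nearly linear.

### 3.1 A system of tests

A *Label Cover* instance is a bipartite graph $(U\cup U',F)$ with alphabets $\Sigma,\Sigma'$ and a map $\phi_f:\Sigma\to\Sigma'$ for each edge $f$. A labelling satisfies $f=(u,v)$ if $\phi_f$ sends the label of $u$ to the label of $v$.

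Bafna, Minzer and Vyas [4, Theorem 1.2] prove the following for every $\xi>0$. A 3-SAT formula of size $n$ can be turned in polynomial time into a Label Cover instance of size $n\log^{O(1)}n$ with alphabets of constant size. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $\xi$ of them.

We need a multi-prover form of this result. The expander argument is standard, and is similar to the degree reduction of [18].

**Lemma 1.** *Fix $q\ge2$ and $\xi\in(0,1)$. From a formula of size $n$, one can build in polynomial time a set $U$, an alphabet $\Sigma$ of constant size and a list of $M$ tests, with $n\le M\le n\log^{O(1)}n$. A test $h$ consists of variables $u_h^1,\dots,u_h^q\in U$ and a set $A_h\subseteq\Sigma^q$. Moreover:*

- *If the formula is satisfiable, some $\lambda:U\to\Sigma$ has $(\lambda(u_h^1),\dots,\lambda(u_h^q))\in A_h$ for all $h$.*
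- *Otherwise, for all $i\ne j$ and all $\lambda,\lambda':U\to\Sigma$, at most $\xi M$ tests $h$ have a tuple $\alpha\in A_h$ with $\alpha_i=\lambda(u_h^i)$ and $\alpha_j=\lambda'(u_h^j)$.*

*Proof.* Apply [4] with $\xi/2$. For $v\in U'$, let $F_v$ be the set of edges at $v$. Build a $D$-regular multigraph with node set $F_v$ whose nontrivial normalized eigenvalues are at most $\xi/2$ in absolute value. Such graphs can be built in polynomial time for every size, with $D$ depending only on $\xi$: add loops to the expanders of [7, Section 2] and take a power.

Each walk $(f_1,\dots,f_q)$ in one of these graphs gives a test $h$. Its variable $u_h^i$ is the end of $f_i$ in $U$, and

$$A_h=\{\alpha\in\Sigma^q:\ \phi_{f_1}(\alpha_1)=\dots=\phi_{f_q}(\alpha_q)\}.$$

There are $|F|D^{q-1}$ tests. We repeat the whole list if needed to get $M\ge n$. The first property is immediate.

For the second, fix $v$. For $\beta\in\Sigma'$, let $p_\beta$ be the fraction of edges $f=(u,v)\in F_v$ with $\phi_f(\lambda(u))=\beta$. Define $p'_\beta$ in the same way from $\lambda'$. Apply the expander mixing lemma to the $|i-j|$-th power of the graph on $F_v$. Among the tests of $v$, the fraction having a tuple as in the statement is at most

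$$\sum_\beta\Big(p_\beta p'_\beta+\frac\xi2\sqrt{p_\beta p'_\beta}\Big)\le\max_\beta p_\beta+\frac\xi2 .$$

Now average over $v$ with weights $|F_v|/|F|$. The average of $\max_\beta p_\beta$ is the fraction of edges satisfied by $\lambda$ and the best labels on $U'$. It is therefore at most $\xi/2$. □

### 3.2 Proof of Theorem 1

Take the tests of Lemma 1. For each test $h$ and each $\alpha\in A_h$, create a *chain* $C_{h,\alpha}$. This is a directed path of $L$ arcs of weight 0, on new nodes.

A *connector of type $i$* is a path of two arcs through a new node, with weights $w_i$ and 0. For each $i\in[q]$, order the tests so that those with the same $i$-th variable are consecutive. Add connectors of type $i$:

- from $o$ to the start of each chain of the first test;
- from the end of $C_{h,\alpha}$ to the start of $C_{h',\alpha'}$ whenever $h'$ immediately follows $h$, unless $u_h^i=u_{h'}^i$ and $\alpha_i\ne\alpha'_i$;
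- from the end of each chain of the last test to $d$.

Time is divided into $q$ phases. During phase $i$, the network consists of all chains and all connectors of type at most $i$.

An *$i$-route* is an $o$–$d$ path whose connectors all have type $i$. It has $M+1$ connectors and one chain $C_{h,\alpha}$ for each test $h$. Along it, $\alpha_i$ depends only on $u_h^i$, so the route defines a labelling of $U$. Lemma 1 gives two cases.

- If the formula is satisfiable, there are routes of all $q$ types through the same $M$ chains.
- Otherwise, two routes of different types share at most $\xi M$ chains. Any $q$ routes of distinct types then cover at least $(q-\binom q2\xi)M$ chains.

We may assume that a 1-route exists, since otherwise the formula is known to be unsatisfiable.

*Part 1.* Take $q=2$, $\xi=1/2$ and one period per phase. Set $L=17(a+b)$, $w_1=2aLM$ and $w_2=0$. If the formula is satisfiable, the two routes cost at most

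$$(M+1)w_1+aLM+4(M+1)(a+b)<(M+1)w_1+\tfrac32aLM .$$

Suppose it is not. Period 1 has weight at least $(M+1)w_1$. In period 2, either we pay $w_1$ again, or $X_2$ contains a 2-route. In the latter case, at least $\frac32M$ chains are installed over the two periods. In both cases the cost is at least $(M+1)w_1+\frac32aLM$. All numbers are polynomially bounded, which proves Part 1.

*Part 2.* Take $q=r+1$, and choose $\xi$ so that $q-\binom q2\xi>(q-\varepsilon)(1+\xi)$. Set

$$\kappa=\lceil 2q(1+2a+2b)/\xi\rceil,\qquad R=qa\kappa M,\qquad L=\kappa R^{q-1},\qquad w_i=R^{q-i}.$$

Phase $i$ lasts $R^{i-1}$ periods.

If the formula is satisfiable, use the route of type $i$ throughout phase $i$. Each chain is installed once, so the cost is at most

$$aLM+q(M+1)(R^{q-1}+2a+2b)\le(1+\xi)aLM .$$

Suppose the formula is unsatisfiable, and choose an $o$–$d$ path in each set $X_t$ of a solution. If, in some phase $i$, every chosen path uses a connector of type less than $i$, the weight cost is at least $R^{i-1}w_{i-1}=R^q=qaLM$. Otherwise, each phase $i$ contains an $i$-route, and the installation cost is at least $(q-\binom q2\xi)aLM$. Hence a $(q-\varepsilon)$-approximation decides satisfiability.

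Finally, $R^r\le s\le2R^r$. Thus $s\ge n$, $s^{1/r}\le n\log^{O(1)}n$ and $N=n^{O(1)}$. For $C$ large enough, the running time in the statement is $2^{O(n/\log^2n)}$, which contradicts ETH. □

The solutions used for satisfiable formulas have no idle link. Theorem 1 therefore holds for $RRCT$ and $RRCTr$ as well.

## 4 Approximation Algorithms

The next theorem matches Theorem 1 and needs no assumption on the costs.

**Theorem 2.** *For every fixed integer $r\ge1$ and fixed $\varepsilon>0$, $RRCT^+$ can be approximated within $r+\varepsilon$ in time $N^{O(s^{1/r})}$. In particular, it has a polynomial-time approximation scheme for every fixed $s$.*

We first solve a more general problem, and deduce Theorem 2 in Section 4.4.

### 4.1 The Shared Routing problem

**Shared Routing ($SR$)**

*Instance:* a digraph $(V,E)$, pairs $(o_j,d_j)$ of distinct nodes for $j\in[k]$, called commodities, and a table $c_e:2^{[k]}\to\mathbb Q_{\ge0}\cup\{\infty\}$ for each arc. Each $c_e$ is monotone and subadditive:

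$$c_e(\emptyset)=0,\qquad c_e(J)\le c_e(J\cup J')\le c_e(J)+c_e(J').$$

*Goal:* find $o_j$–$d_j$ paths $P_j$ minimizing $\sum_e c_e(\{j:e\in P_j\})$.

We assume that the optimum $Z$ is finite, and write $c_j(e)=c_e(\{j\})$. We also assume that we are given finite numbers $\Lambda_{ij}\ge1$ such that

$$c_j(e)\le\Lambda_{ij}\,c_i(e)\qquad\text{for all } i<j \text{ and all } e\in E. \tag{1}$$

In words, a later commodity can use the arcs of an earlier one at a comparable price. Without (1), $SR$ contains the problem of [16], and is NP-hard to approximate within $k-\varepsilon$. Define

$$\Lambda_j=1+\sum_{i<j}\Lambda_{ij},\qquad \Gamma=\Big(\sum_{j=1}^k\Lambda_j^{1/3}\Big)^3\ \ge k^3 .$$

**Theorem 3.** *Under (1), for every $\varepsilon\in(0,1]$, $SR$ can be approximated within $1+\varepsilon$ in time $(k|V|)^{O(\Gamma/\varepsilon^2)}$ times a polynomial in the input size.*

### 4.2 Plans of small width

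The algorithm is a shortest path computation over configurations, in the spirit of the token game of [9] and the bounded-cutwidth solutions of [10]. Our configurations record only the violations of flow conservation.

An *item* is a pair $(e,J)$, where $e=(u,v)$ is an arc and $\emptyset\ne J\subseteq[k]$. Its *tail* is $u$, its *cost* is $c_e(J)$, and its *balance* is the vector

$$\sum_{j\in J}(\mathbf 1_{v,j}-\mathbf 1_{u,j})\in\mathbb Z^{V\times[k]} .$$

A *plan* is a sequence of items, in which an arc may occur several times. Its cost and its balance are the sums over its items. It is *complete* if its balance is $z^*=\sum_j(\mathbf 1_{d_j,j}-\mathbf 1_{o_j,j})$. Its *width* is the largest $\ell_1$-norm of the balance of a prefix.

**Lemma 2.** *Given an integer $K\ge1$, one can find paths whose cost is at most that of every complete plan of width at most $K$. The time needed is $(k|V|)^{O(K)}$ times a polynomial in the input size.*

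*Proof.* There are at most $(2k|V|+1)^K$ integer vectors of norm at most $K$. Join $z$ to $z'$ whenever $z'-z$ is the balance of an item, and use the cost of this item as the length. A shortest path from $0$ to $z^*$ is a cheapest complete plan of width at most $K$.

In this plan, the arcs of the items containing $j$, counted with multiplicity, form a flow of value one from $o_j$ to $d_j$. Choose a path $P_j$ in its support. For each arc $e$, the set $\{j:e\in P_j\}$ is contained in the union of the sets $J$ of the items $(e,J)$. By monotonicity and subadditivity, the paths cost no more than the plan. □

### 4.3 Existence of a cheap plan of small width

An optimal solution may be very entangled. We reroute its paths one at a time. Each new path shares arcs only at nested cuts that the earlier paths cross a bounded number of times, and pays separately for its other arcs. These cuts are found by averaging over distance levels, as in ball-growing arguments [17].

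**Lemma 3.** *Under (1), for every $\varepsilon\in(0,1]$, there is a complete plan of cost at most $(1+\varepsilon)Z$ and width at most $19\Gamma/\varepsilon^2$.*

*Proof.* Let $P_1,\dots,P_k$ be optimal. By monotonicity, $c_j(P_j)\le Z$ for all $j$. Set

$$\eta_j=\frac\varepsilon2\Big(\frac{\Lambda_j}{\Gamma}\Big)^{1/3},\qquad \theta_j=\frac{\Lambda_j}{\eta_j^2}.$$

Then $\sum_j\eta_j=\varepsilon/2$ and $\sum_j\theta_j=4\Gamma/\varepsilon^2$.

We build $o_j$–$d_j$ paths $Q_j$ and plans $\Pi_j$ by induction, starting from the empty plan $\Pi_0$. The plan $\Pi_j$ involves only commodities $1,\dots,j$, and has three properties.

**(a)** For $i\le j$, the arcs of the items containing $i$ are exactly the arcs of $Q_i$, each occurring once. Moreover, $c_i(Q_i)\le Z$.

**(b)** Each item is either *main* or *private*. An arc $e$ has at most one main item $(e,J)$, and then $J\subseteq\{i:e\in P_i\}$. The private items cost at most $2Z\sum_{i\le j}\eta_i$ in total.

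**(c)** Every prefix has at most $\sum_{i\le j}(4\theta_i+2i-1)$ breaks. A *break* is a triple $(i,f,f')$, where $f'$ immediately follows $f$ on $Q_i$, such that exactly one of the two items carrying $i$ on $f$ and $f'$ lies in the prefix.

Assume that $\Pi_{j-1}$ has been built.

*The new path.* Define lengths $\ell(e)=\eta_jc_j(e)$ for $e\in P_j$, and $\ell(e)=c_j(e)$ otherwise. Let $\pi(v)\in[0,\infty]$ be the distance from $o_j$ to $v$, and let $Q_j$ be a shortest $o_j$–$d_j$ path. Since $\eta_j\le1$,

$$\eta_jc_j(Q_j)\le\ell(Q_j)\le\ell(P_j)\le\eta_jZ .$$

Therefore

$$c_j(Q_j)\le Z,\qquad c_j(Q_j\setminus P_j)\le\eta_jZ. \tag{2}$$

*Gates.* For a level $x\ge0$, let $S(x)=\{v:\pi(v)\le x\}$. An arc $e=(u,v)$ leaves $S(x)$ exactly when $\pi(u)\le x<\pi(v)$. The set of these levels has measure at most $\ell(e)\le c_j(e)$.

Let $\nu(x)$ count the pairs $(i,e)$ with $i<j$, $e\in Q_i$ and $e$ leaving $S(x)$. By (1) and (a),

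$$\int_0^\infty\nu(x)\,dx\le\sum_{i<j}c_j(Q_i)\le\sum_{i<j}\Lambda_{ij}\,c_i(Q_i)\le\Lambda_jZ .$$

Call $x$ *crowded* if $\nu(x)>\theta_j$. The crowded levels have measure at most $\Lambda_jZ/\theta_j=\eta_j^2Z$.

A *gate* is an arc of $Q_j\cap P_j$ that leaves $S(x)$ for some uncrowded $x$. Since $Q_j$ is a shortest path, its arcs $e=(u,v)$ have disjoint intervals $[\pi(u),\pi(v))$, of length exactly $\ell(e)$. If an arc of $Q_j\cap P_j$ is not a gate, its whole interval is crowded. Such arcs thus have total length at most $\eta_j^2Z$, hence total $c_j$-cost at most $\eta_jZ$. With (2), we get

$$c_j(\{e\in Q_j: e\text{ is not a gate}\})\le2\eta_jZ. \tag{3}$$

*The new plan.* Let $g_1,\dots,g_m$ be the gates, in their order on $Q_j$, where possibly $m=0$. For each $p$, choose an uncrowded level $x_p$ such that $g_p$ leaves $S_p=S(x_p)$. Then $x_1<\dots<x_m$. Put $S_0=\emptyset$ and $S_{m+1}=V$, and call $S_p\setminus S_{p-1}$ the $p$-th *cell*.

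The distance $\pi$ is nondecreasing along $Q_j$. So $Q_j$ visits the cells in order, and $g_p$ is its last arc with tail in cell $p$.

The plan $\Pi_j$ is the concatenation of groups $p=1,\dots,m+1$. Group $p$ is built as follows.

1. List a private item $(e,\{j\})$ for each non-gate arc $e$ of $Q_j$ with tail in cell $p$, in the order of $Q_j$.
2. List the items of $\Pi_{j-1}$ with tail in cell $p$, in their old order.
3. If $p\le m$, add $j$ to the main item of $g_p$. If this item exists, it was listed in step 2. If it does not, append the main item $(g_p,\{j\})$.

Properties (a) and (b) follow from (2), (3) and the fact that gates belong to $P_j$.

*Counting breaks.* Let $B$ be a prefix of $\Pi_j$ that ends in group $p$. The items containing $j$ appear in the order of $Q_j$, so commodity $j$ has at most one break.

For the older commodities, there is a prefix $B'$ of $\Pi_{j-1}$ with the following property. An old item is in $B$ exactly when its tail is in $S_{p-1}$, or its tail is in cell $p$ and it belongs to $B'$.

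Consider a break $(i,f,f')$ of $B$ with $i<j$, and write $f=(u,v)$. The tails of its two items are $u$ and $v$. They cannot both be in $S_{p-1}$, nor both be outside $S_p$. If both are in cell $p$, the triple is a break of $B'$. In all remaining cases, $f$ enters or leaves one of the sets $S_{p-1}$ and $S_p$.

The paths $Q_1,\dots,Q_{j-1}$ leave each of these two sets at most $\theta_j$ times in total. A path enters a set at most once more than it leaves it. So each set accounts for at most $2\theta_j+j-1$ breaks. Hence $B$ has at most $2(2\theta_j+j-1)+1=4\theta_j+2j-1$ more breaks than $B'$, which proves (c).

*Conclusion.* By (a), $\Pi_k$ is complete. By (b) and monotonicity, its main items cost at most $Z$, and its private items at most $\varepsilon Z$.

Consider the balance of a prefix. At an inner node $v$ of $Q_i$, coordinate $(v,i)$ is $\pm1$ if there is a break at $v$, and 0 otherwise. It is 0 outside $Q_i$, and each end of $Q_i$ contributes at most 1 to the norm. By (c), the width is at most

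$$16\Gamma/\varepsilon^2+k^2+2k\le19\Gamma/\varepsilon^2 .\qquad\square$$

Theorem 3 follows from Lemmas 2 and 3. It has two direct applications.

**Corollary 1.** *With $k$ demands, the following problems can be approximated within $1+\varepsilon$ in time $N^{O(k^4/\varepsilon^2)}$, for every $\varepsilon\in(0,1]$.*

1. *Directed buy-at-bulk design: each demand is routed on one path, and each arc costs its own nondecreasing subadditive function of its load, which vanishes at zero and is computable in polynomial time.*
2. *Monotonic directed temporal Steiner network [16]: buy a cheapest set of arcs that connects each pair $(o_j,d_j)$ within a prescribed member of a nested sequence of digraphs.*

*Proof.* In the first case, order the demands by nonincreasing volume. In the second, order them by increasing network. There, $c_e(J)$ is the price of $e$ if $e$ is available to all demands of the nonempty set $J$, and $\infty$ otherwise. In both cases (1) holds with $\Lambda_{ij}=1$, so $\Gamma\le k^4$. □

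### 4.4 Proof of Theorem 2

Taking one commodity per period already gives an approximation scheme. To obtain the right exponent, we group the periods.

For $\gamma>0$, let $t_1=1$ and $t_{j+1}=\lfloor(1+\gamma)t_j\rfloor+1$. The *$\gamma$-blocks* are the nonempty sets $I_j=\{t_j,\dots,t_{j+1}-1\}\cap[s]$. We have $t_{j+1}>(1+\gamma)t_j$. Also $|I_j|=\lfloor\gamma t_j\rfloor+1$, except that the last block may be shorter.

**Lemma 4.** *For every solution $Y$ of $RRCT^+$, there is a solution $Y'$ that is constant on each $\gamma$-block and uses only sets occurring in $Y$. Its transition cost is at most that of $Y$, and its weight cost is at most $1+\gamma$ times that of $Y$.*

*Proof.* Let $\mu(t)=\min_{\tau\le t}w(Y_\tau)$, and let $\tau_j\le t_j$ be the first period attaining $\mu(t_j)$. Use $Y_{\tau_j}$ throughout $I_j$. This is feasible because the networks are nested. The $\tau_j$ are nondecreasing, so no arc is installed or uninstalled more often than in $Y$.

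For $x\ge0$, the periods with $\mu(t)>x$ form an initial segment, of some length $m(x)$. The blocks starting in this segment end by period $(1+\gamma)m(x)$. Hence

$$\sum_j|I_j|\,\mu(t_j)\le(1+\gamma)\int_0^\infty m(x)\,dx=(1+\gamma)\sum_t\mu(t)\le(1+\gamma)\sum_tw(Y_t).\qquad\square$$

*Arc costs.* For $T\subseteq[s]$, let $\varphi_e(T)$ be the cost of having $e$ installed exactly during $T$. It is infinite if $e\notin E_t$ for some $t\in T$. Otherwise,

$$\varphi_e(T)=w(e)|T|+\iota(e)\,|\{t\in T:t-1\notin T\}|+\delta(e)\,|\{t\in T:t<s,\ t+1\notin T\}| .$$

Each of the three terms is subadditive in $T$.

We may assume $\varepsilon\le1$. Let $\gamma=1/\lceil3r/\varepsilon\rceil$, and create one commodity $(o,d)$ for each $\gamma$-block. Put

$$c_e(J)=\min\Big\{\varphi_e(T):\ \bigcup_{j\in J}I_j\subseteq T\subseteq[s]\Big\}.$$

This function is monotone and subadditive. A minimizing set $T$ is found by dynamic programming over the periods, with two states per period.

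Installing each arc during its minimizing set turns a solution of $SR$ into a solution of $RRCT^+$ of the same cost. Conversely, apply Lemma 4 to an optimal solution of $RRCT^+$ and choose a path in the set used on each block. This gives a solution of $SR$ of cost at most $(1+\gamma)OPT^+$.

For a single block, $c_j(e)=\infty$ if $e\notin E_{t_j}$. Otherwise,

$$c_j(e)=\iota(e)+w(e)|I_j|+\min\{\delta(e),\ w(e)(s-\max I_j)\}.$$

The last term is nonincreasing in $j$. For $i<j$, we have $|I_i|\ge\gamma t_i$, $|I_j|\le2t_j$ and $E_{t_i}\subseteq E_{t_j}$. So (1) holds with $\Lambda_{ij}=2t_j/(\gamma t_i)$.

*The algorithm.* Let $\sigma=s^{1/r}$. Split the blocks into $r$ *epochs*, so that the blocks of epoch $h$ satisfy $\sigma^{h-1}\le t_j\le\sigma^h$. Apply Theorem 3 with accuracy $\gamma$ to the commodities of each epoch separately, and combine the paths found.

By monotonicity, the optimum of each epoch is at most $(1+\gamma)OPT^+$. By subadditivity, the combined solution costs at most

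$$r(1+\gamma)^2\,OPT^+\le(r+\varepsilon)\,OPT^+ .$$

*Running time.* Renumber the blocks of one epoch as $1,\dots,k$, so that $t_k/t_1\le\sigma$. Since the $t_j$ grow geometrically,

$$\Lambda_j=1+\frac{2t_j}\gamma\sum_{i<j}\frac1{t_i}\le\frac5{\gamma^2}\cdot\frac{t_j}{t_1}\le\frac{5\sigma}{\gamma^2}(1+\gamma)^{j-k}.$$

Moreover, $\sum_{j\le k}(1+\gamma)^{(j-k)/3}=O(1/\gamma)$, so $\Gamma=O(\sigma/\gamma^5)$. The cost tables have $2^k$ entries each, and $k\le\min\{\Gamma,N\}$. The total time is therefore $N^{O(s^{1/r}/\gamma^7)}$. □

## 5 Relationship between RRCT and its Relaxations

An example in [5] shows that $OPT^r$ can be well below $OPT$. We determine the worst case for constant transition costs, which is the setting of the experiments and of the closing question of [5]. Let

$$\rho(s)=\frac{a+b}{2a}\cdot\frac{\ln s}{\ln\ln s}.$$

**Theorem 4.** *Fix constant transition costs $a\ge1$ and $b\ge0$. The following statements hold, with $o(1)$ taken as $s\to\infty$.*

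1. *A solution of $RRCT$ of cost at most $(1+o(1))\rho(s)\,OPT^+$ can be computed in time $N^{O(\log s)}$.*
2. *Over instances with $s$ networks, the suprema of $OPT/OPT^r$ and of $OPT/OPT^+$ are both $(1+o(1))\rho(s)$.*
3. *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $s$, it is NP-hard to approximate $RRCT$ with $s$ networks within $(1-\varepsilon)\rho(s)$.*

*Proof. Part 1.* Take $\gamma=\lceil\ln s/(\ln\ln s)^2\rceil$. The number $k$ of $\gamma$-blocks is at most $(1+o(1))\ln s/\ln\ln s$. Since $\gamma$ is an integer, $|I_{j+1}|\le(1+\gamma)|I_j|$.

Group the blocks into consecutive pairs, the last block possibly being alone. For each pair, consider $SR$ with one commodity $(o,d)$ per block. For $J\ne\emptyset$, the cost is

$$c_e(J)=a+b+w(e)\sum_{j\in J}|I_j|$$

if $e\in E_{t_j}$ for all $j\in J$, and $\infty$ otherwise. Condition (1) holds with $\Lambda_{12}=1+\gamma$, so $\Gamma=O(\gamma)$. Theorem 3 with accuracy $1/\ln\ln s$ takes time $N^{O(\log s)}$.

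On each block, install exactly the path found for it. Within a pair, each arc is used during an interval of periods. By subadditivity of $\varphi_e$, this solution of $RRCT$ costs at most the sum of the costs of the pairs.

Let $Y$ be optimal for $RRCT^+$, with weight cost $W$, and let $H=a\,|\bigcup_tY_t|$. Then $H+W\le OPT^+$. Choosing paths in the sets given by Lemma 4 shows that the optima of the pairs sum to at most

$$\Big\lceil\frac k2\Big\rceil\frac{a+b}a\,H+(1+\gamma)W .$$

Since $\gamma=o(\rho(s))$, this is at most $(1+o(1))\rho(s)\,OPT^+$.

*Parts 2 and 3.* We use phases of geometrically increasing length and decreasing weight. A similar device gives lower bounds for online capital investment [2]. The reduction is from the following problem, which is NP-complete [11].

**Two Disjoint Paths**

*Instance:* a digraph $D$ and four distinct nodes $x,x',y,y'$.

*Question:* are there node-disjoint paths from $x$ to $x'$ and from $y$ to $y'$?

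We may assume that $x'$ is reachable from $x$. Let $R=\lceil\ln s\rceil$, and let $k$ be the largest even integer with $R^k\le s$. Then $k=(1-o(1))\ln s/\ln\ln s$ and $k/R=o(1)$.

Add to $D$ new nodes $o,d,u,v$, a chain $C$ of $L$ arcs from $u$ to $v$ through new nodes, and the arcs

$$(o,x),\quad(x',u),\quad(v,y),\quad(o,y'),\quad(v,u).$$

All arcs so far have weight 0 and belong to $G_1$.

There are $k$ phases. Phase $j<k$ lasts $R^{j-1}$ periods. Phase $k$ takes the remaining periods, of which there are at least $R^{k-1}$. At the start of phase $j$ we add *exit $j$*, a path of two arcs to $d$ through a new node. It starts at $v$ if $j$ is odd, and at $y'$ if $j$ is even. Its weight is $(a+b)L/R^j$ for $j<k$, and 0 for $j=k$. We take $L=mR^k$, where $m$ is the number of arcs outside $C$.

Consider a solution that is constant on each phase, keeps $C$ installed throughout, and contains no exit other than exit $j$ in phase $j$. Its cost is at most

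$$aL+k(a+b)L/R+k(a+b)m=(1+o(1))\,aL, \tag{4}$$

uniformly in $D$.

Such a solution always exists for $RRCTr$. In odd phases, go through $x$, $x'$ and $C$. In even phases, take $(o,y')$ and the exit, and keep the disjoint cycle $C\cup\{(v,u)\}$. If the disjoint paths exist, such a solution also exists for $RRCT$: in even phases, follow the first path, then $C$, then the second path.

Now suppose that the disjoint paths do not exist, and consider a solution of $RRCT$. A path ending with an odd exit contains $C$. A path ending with an even exit contains no arc of $C$. Indeed, it would otherwise visit $x',u,v,y,y'$ in this order. Being simple, it would start with $(o,x)$, and it would contain the two disjoint paths.

For each pair of phases $(2i-1,2i)$, one of two cases holds.

- One of the two phases never uses its own exit. It then uses older exits in all its periods, and its weight cost is at least $(a+b)L$.
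- Both phases use their own exit at some period. Every arc of $C$ is then uninstalled within the pair. Matching each uninstallation with the preceding installation of the same arc gives a cost of $(a+b)L$.

No cost is counted twice, so $OPT\ge\frac k2(a+b)L$. The ratio of this bound to (4) is $(1-o(1))\rho(s)$, which proves Part 3.

Applying the construction to any fixed negative instance gives $OPT/OPT^+\ge OPT/OPT^r\ge(1-o(1))\rho(s)$. Together with Part 1, this proves Part 2. □

## 6 Conclusion

With idle links, routing in a fixed number of nested networks has an approximation scheme. Without them, and unless P = NP, the best ratio for fixed $s$ grows like $\ln s/\ln\ln s$ when the transition costs are constant. For a fixed non-integer ratio $\rho>1$, the exponent of the time needed to approximate $RRCT^+$ is $s^{1/\lfloor\rho\rfloor}$, under ETH and up to a polylogarithmic factor.

Three questions are left open. For an integer ratio $\rho\ge2$, our bounds only place the exponent between about $s^{1/\rho}$ and $s^{1/(\rho-1)}$. We do not know whether the polylogarithmic factor in Theorem 1 can be removed, possibly under a stronger assumption such as Gap-ETH [8]. Finally, Theorem 4 is asymptotic, and does not give the exact threshold of $RRCT$ for each value of $s$.
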